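\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\inte}{\operatorname{int}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Optimal Target Tracking from a Convex Boundary: Five Robots Suffice at a Shape-Independent Speed, and Four Do Not}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fast robots must be to stay in an optimal sensing formation around a moving target. The robots are points on the boundary of a planar convex environment. They carry identical range sensors, know the environment and the target's current position, and may choose where to start. The target moves in the interior with speed at most one. Earlier work steers the robots toward the uniform formation and proves convergence for a stationary target. We require the determinant of the Fisher information matrix to be maximal at every instant.

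We determine the worst-case speed up to absolute constant factors. With $N\ge5$ robots, one constant speed suffices in every convex environment. With two, three or four robots, the worst case over convex $n$-gons is $\Theta(n)$, even for centralized strategies with memory. The uniform formation is more expensive than other optimal formations: for $N,n\ge5$, staying optimal and within an angle $\delta\in[0,1]$ of uniform requires worst-case speed $\Theta(\min\{nN,1/\delta\})$.

\vspace{2mm}
\emph{Note to Practitioners}---Robots that watch a region from its edge are often told to spread out at equal angles around the target. A robot whose line of sight grazes the edge must then move very fast, and adding robots makes the worst case worse. With five or more robots, such a robot can be allowed to lag slightly while others compensate, with no loss of information. Our constant is large and has not been optimized, so the results concern scaling and are not ready-to-use speed specifications.
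\end{abstract}

\section{Introduction}
The accuracy with which range sensors locate a target depends on the directions from which they see it. Mobile sensors can improve these directions by moving. In tasks such as tracking fish from the shore, they can move only along the boundary of the region that contains the target.

Mart\'inez and Bullo~\cite{mb} studied this setting for a convex region and drove the robots to equally spaced bearings. Zhou and Tokekar~\cite{zt} addressed the same goal with self-triggered communication. Their convergence analysis concerns a stationary target. They also convert the robots' speed into an angular speed by a calculation that depends on the polygon, and they report from simulations that tracking degrades when the target moves quickly or on a wide circle.

These observations raise a question that comes before the design of any communication scheme. \emph{How much faster than the target must the robots be to remain optimally placed, and must the answer depend on the shape of the environment?}

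We show that the answer changes at five robots. Let the target have speed at most one, and let its current position be known.
\begin{itemize}
\item Any $N\ge5$ robots can remain exactly optimal at an absolute constant speed in every planar convex body (Theorem~\ref{thm:five}). Each robot's position is a function of the target's position, so robots that know this position need no further messages. The robots never meet.
\item For $N\in\{2,3,4\}$, the worst-case speed over convex $n$-gons is $\Theta(n)$ (Theorem~\ref{thm:four}). If these teams are restricted to memoryless laws, no finite speed suffices even in a disk (Corollary~\ref{cor:disk}).
\item For $N,n\ge5$ and $\delta\in[0,1]$, remaining optimal and within $\delta$ of the uniform formation takes worst-case speed $\Theta(\min\{nN,1/\delta\})$ (Theorem~\ref{thm:uniform}). In particular, the exactly uniform formation takes $\Theta(nN)$.
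\end{itemize}

The upper bound has two ingredients. Any bearing can be followed to within a small angle at a speed that does not depend on the shape. Among five or more equally spaced bearings, two independent ones always point toward the nearby boundary, and those robots can cancel the errors of the rest. With four or fewer robots, optimality ties bearings together rigidly, and we construct an environment in which the target can exploit this.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:problem} defines the model. Section~\ref{sec:law} gives the control law. Sections~\ref{sec:small} and~\ref{sec:uniform} treat small teams and uniform spacing, and Section~\ref{sec:conc} discusses limitations.

\section{Related Work}\label{sec:related}
The optimal placements around a fixed target are well understood. Mart\'inez and Bullo~\cite{mb} and Bishop et al.~\cite{bishop} described them in the plane. Zhao et al.~\cite{zhao} related them to tight frames in two and three dimensions. These papers show that there are many optimal placements besides the uniform one, and we use that freedom. Franchi et al.~\cite{franchi} and Aranda et al.~\cite{aranda} designed controllers that enclose a moving target, but their robots are not confined to a fixed boundary.

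The closest work on speed ratios is by Abel et al.~\cite{abel}. They found the speed that a pursuer on the boundary of a polygon needs to block an escaper inside it, up to a constant factor in general and exactly for several shapes. Their pursuer must meet the escaper at the boundary, whereas our robots must satisfy a joint condition at all times. We use the notion of a strategy without lookahead from~\cite{abel,blw}.

Durocher and Kirkpatrick~\cite{dk} and Meulemans et al.~\cite{mvw} studied how to follow a moving geometric optimum at bounded speed by giving up some accuracy. Our first step is in that spirit, and it uses McShane's formula for Lipschitz functions~\cite{mcshane}. Our second step restores exact optimality. The optimality condition describes a closed equilateral polygon, and the special behavior of such polygons with three or four sides is classical~\cite{km}.

We know of no earlier bounds on the speed needed to keep boundary robots optimally placed. The bound obtained directly from the uniform formation is $nN$ (Lemma~\ref{lem:easy}).

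\section{Problem Formulation}\label{sec:problem}
Identify the plane with $\mathbb C$, with Euclidean inner product $\langle\cdot,\cdot\rangle$. The environment $\Q$ is a compact convex set with nonempty interior. The target is at $o\in\inte\Q$, and $N\ge2$ robots are at $p_1,\dots,p_N\in\partial\Q$. Robot $j$ has bearing $\theta_j=\arg(p_j-o)$ and distance $d_j=|p_j-o|$.

The range errors are independent Gaussians of equal, fixed variance. The determinant of the Fisher information matrix is then proportional to $N^2-|\sum_j e^{2i\theta_j}|^2$~\cite{mb,bishop}. We therefore call a configuration \emph{optimal} if
\begin{equation}\label{eq:opt}
\sum_{j=1}^N e^{2i\theta_j}=0 .
\end{equation}
It is \emph{$\delta$-uniform} if, for some $\alpha$, each $\theta_j$ is within $\delta$ of $\alpha+2\pi j/N$. For $N\ge3$, every $0$-uniform configuration is optimal.

A target path is a $1$-Lipschitz map from an interval $[0,T]$ to $\inte\Q$. A \emph{strategy of speed $v$} assigns $v$-Lipschitz robot paths on $\partial\Q$ to every target path. If two target paths agree up to time $t$, so must the responses. The strategy chooses the initial positions, and robots are allowed to coincide or pass each other.

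A strategy \emph{tracks} if~\eqref{eq:opt} holds at all times for every target path. A state $(o,p_1,\dots,p_N)$ is \emph{reachable} if it occurs along some target path. A \emph{feedback law} is a strategy in which the $p_j$ depend only on the current $o$.

For a given $\Q$, take the infimum of the speeds of tracking strategies. Let $V_N(n)$ be the supremum of this number over convex polygons with at most $n$ sides. Define $V_N^\delta(n)$ in the same way for tracking strategies that are always $\delta$-uniform, with $\alpha$ free to vary in time. The appendix proves two elementary bounds.

\begin{lemma}\label{lem:easy}
For $N\ge2$ and $n\ge3$ we have $V_N(n)\ge1$. In every convex $n$-gon, some feedback law of speed $nN$ keeps $N\ge3$ robots $0$-uniform, and some feedback law of speed $4n$ tracks with two robots.
\end{lemma}

\section{Tracking Algorithm for Five or More Robots}\label{sec:law}
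This section constructs a feedback law in two steps. We first give each robot a slowly moving provisional position with nearly the desired bearing. We then correct those robots that can change their bearings cheaply.

\subsection{Following a Bearing Approximately}
Parametrize $\partial\Q$ periodically by counterclockwise arclength, with period $L$. Let $\sigma(o,\theta)\in\mathbb R$ be the parameter of the point where the ray from $o$ with bearing $\theta$ leaves $\Q$, chosen continuously on $\inte\Q\times\mathbb R$. It is strictly increasing in $\theta$, and $\sigma(o,\theta+2\pi)=\sigma(o,\theta)+L$.

The function $\sigma(\cdot,\theta)$ varies rapidly where the ray grazes the boundary. A small tolerance in the bearing removes this difficulty.

\begin{lemma}\label{lem:ray}
For $\alpha\in\mathbb R$ and $0<\eta<\pi/4$, define
\[
f_{\alpha,\eta}(o)=\inf_{o'\in\inte\Q}\Big\{\sigma(o',\alpha+\eta)+\frac{|o-o'|}{\sin\eta}\Big\}.
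\]
This function is $(1/\sin\eta)$-Lipschitz in $o$, nondecreasing in $\alpha$, and satisfies
\[
\sigma(o,\alpha-\eta)\le f_{\alpha,\eta}(o)\le\sigma(o,\alpha+\eta).
\]
\end{lemma}
\begin{proof}
Only the lower inequality needs an argument. Rotate so that $\alpha=0$, and put $e_\pm=e^{\pm i\eta}$ and $\sigma_\pm=\sigma(\cdot,\pm\eta)$. We must show that
\begin{equation}\label{eq:cross}
\sigma_-(o)\le\sigma_+(o')+|o-o'|/\sin\eta .
\end{equation}
Each $\sigma_\pm$ is constant on chords parallel to $e_\pm$ and increases as the chord moves to the left of that direction. Also $\sigma_-<\sigma_+$.

Let $x=o+se_-=o'+te_+$ be the intersection of the two lines. If $s\le0$, then $\sigma_+(o')\ge\sigma_+(o)>\sigma_-(o)$. If $t\le0$, then $\sigma_-(o)\le\sigma_-(o')<\sigma_+(o')$. If $x\in\inte\Q$, then $\sigma_-(o)=\sigma_-(x)<\sigma_+(x)=\sigma_+(o')$.

It remains to treat $s,t>0$ and $x\notin\inte\Q$. Slide a point from $o'$ to $o$ and follow the ray from it toward $x$. The bearing goes from $\eta$ to $-\eta$, and the exit point stays in the triangle $\Delta$ with vertices $o,o',x$. If $x\in\partial\Q$, the exit point never moves, so $\sigma_-(o)=\sigma_+(o')$.

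Otherwise the exit point traces a simple arc of length $|\sigma_-(o)-\sigma_+(o')|$. This arc and the segment $oo'$ are disjoint parts of the boundary of the convex set $\Q\cap\Delta$. The perimeter of that set is at most the perimeter of $\Delta$, so the arc has length at most $s+t$. Since $|\Im(o-o')|=(s+t)\sin\eta$, we obtain~\eqref{eq:cross}.
\end{proof}

\subsection{Control Law}
Let $N\ge5$ and $\alpha_j=2\pi j/N$. The following lemma is where the number five enters. We write $x_+=\max\{x,0\}$.

\begin{lemma}\label{lem:kappa}
There is an absolute constant $\kappa\in(0,1]$ such that, for all $N\ge5$, $\nu\in\mathbb R$ and $|\zeta|=1$,
\[
\frac1N\sum_{j=1}^N\big(\cos(\alpha_j-\nu)-\tfrac15\big)_+\langle\zeta,ie^{2i\alpha_j}\rangle^2\ge\kappa .
\]
\end{lemma}
\begin{proof}
Two consecutive angles $\alpha_j,\alpha_{j+1}$ lie within $2\pi/5$ of $\nu$ modulo $2\pi$, and $\cos(2\pi/5)>1/5$. The vectors $ie^{2i\alpha_j}$ and $ie^{2i\alpha_{j+1}}$ are independent because $0<4\pi/N<\pi$. Hence, for each $N$, the sum is positive on the compact set of pairs $(e^{i\nu},\zeta)$. As $N\to\infty$, it converges uniformly to an integral that is also positive on this set.
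\end{proof}

Fix $0<\delta\le\kappa/10$, and set $\eta=\kappa\delta/8$ and $K=2/\sin\eta$. The provisional position $q_j(o)$ of robot $j$ is the boundary point with parameter
\begin{equation}\label{eq:prov}
\Big(1-\frac1N\Big)f_{\alpha_j,\eta}(o)+\frac1N f_{\alpha_j,\eta/N}(o).
\end{equation}
By Lemma~\ref{lem:ray} and the inequality $N\sin(\eta/N)\ge\sin\eta$, the map $q_j$ is $K$-Lipschitz. Its bearing $\beta_j(o)$ is within $\eta$ of $\alpha_j$. The first term of~\eqref{eq:prov} is nondecreasing in $j$, and the second is strictly increasing because $\eta/N<\pi/N$. Thus $\beta_1<\dots<\beta_N<\beta_1+2\pi$.

Let $h(o)$ be the distance from $o$ to $\partial\Q$, and let $\rho(o,\theta)$ be the length inside $\Q$ of the ray with bearing $\theta$. Define
\[
g(o,\theta)=\frac{h(o)}{\rho(o,\theta)}=\max_\ell\frac{h(o)}{\operatorname{dist}(o,\ell)}\cos(\theta-\nu_\ell),
\]
where $\ell$ ranges over the supporting lines of $\Q$ and $\nu_\ell$ is the angle of the outward normal. Since $\operatorname{dist}(o,\ell)\ge h(o)$, this formula gives three facts:
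\begin{itemize}
\item $0<g\le1$, and $g$ is $1$-Lipschitz in $\theta$;
\item for fixed $\theta$, $g$ changes at rate at most $2/h(o)$ along a target path;
\item $g(o,\theta)\ge\cos(\theta-\nu)$, where $\nu$ is the direction of a nearest boundary point.
\end{itemize}

We correct only bearings with $g>1/5$. Put $w(o,\beta)=(g(o,\beta)-1/5)_+$. For $\xi\in\mathbb C$ with $|\xi|\le\delta/2$, define
\begin{align*}
\Phi_{o,\xi}(\beta)&=\beta+w(o,\beta)\langle\xi,ie^{2i\beta}\rangle,\\
F_o(\xi)&=\frac1{2N}\sum_{j=1}^N\exp\big(2i\,\Phi_{o,\xi}(\beta_j(o))\big).
\end{align*}

\begin{lemma}\label{lem:root}
For $\xi,\xi'$ in the disk of radius $\delta/2$,
\begin{equation}\label{eq:mono}
\langle F_o(\xi)-F_o(\xi'),\xi-\xi'\rangle\ge\tfrac\kappa2|\xi-\xi'|^2 .
\end{equation}
The map $F_o$ has exactly one zero $\xi(o)$ in this disk.
\end{lemma}
\begin{proof}
Write $\theta_j=\Phi_{o,\xi}(\beta_j)$ and $w_j=w(o,\beta_j)$. Then $|\theta_j-\alpha_j|\le\eta+\delta/2\le\delta$. For $|\zeta|=1$,
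\[
\langle DF_o(\xi)\zeta,\zeta\rangle=\frac1N\sum_j w_j\langle\zeta,ie^{2i\beta_j}\rangle\langle\zeta,ie^{2i\theta_j}\rangle .
\]
Replacing $\beta_j$ and $\theta_j$ by $\alpha_j$ in the inner products changes this by at most $2\eta+2\delta$. Moreover, $w_j\ge(\cos(\alpha_j-\nu)-1/5)_+-\eta$. By Lemma~\ref{lem:kappa}, the expression is at least $\kappa-3\eta-2\delta\ge\kappa/2$. Integration gives~\eqref{eq:mono}, and hence uniqueness.

Since $\sum_j e^{2i\alpha_j}=0$, we have $|F_o(0)|\le\eta$. On the circle $|\xi|=\delta/2$, it follows that
\[
\langle F_o(\xi),\xi\rangle\ge|\xi|(\kappa\delta/4-\eta)>0 .
\]
Brouwer's theorem now gives a zero.
\end{proof}

Each robot can evaluate the resulting law on its own.

\smallskip
\noindent\rule{\columnwidth}{1pt}\\
\textbf{Algorithm 1:} \textsc{Balanced Bearings} (robot $j$)\\[-1.5mm]
\rule{\columnwidth}{0.5pt}\\
1: read the current target position $o$\\
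2: compute $\beta_1(o),\dots,\beta_N(o)$ from~\eqref{eq:prov}\\
3: find the zero $\xi(o)$ of $F_o$ with $|\xi(o)|\le\delta/2$\\
4: occupy the boundary point of bearing $\Phi_{o,\xi(o)}(\beta_j(o))$\\[-1.5mm]
\rule{\columnwidth}{1pt}

\subsection{Speed Analysis}
\begin{theorem}[Sufficient Condition]\label{thm:five}
There is an absolute constant $C$ with the following property. For every planar convex body, every $N\ge5$ and every $\delta\in(0,1]$, some feedback law of speed $C/\delta$ tracks, is always $\delta$-uniform, and keeps the robots distinct and in cyclic order. In particular, $1\le V_N(n)\le C$.
\end{theorem}
\begin{proof}
We may assume $\delta\le\kappa/10$ and use Algorithm~1. Lemma~\ref{lem:root} and its proof give optimality and $\delta$-uniformity. The map $\Phi_{o,\xi}(\beta)-\beta$ is $2\pi$-periodic and has Lipschitz constant at most $3|\xi|\le3/20$ in $\beta$. So $\Phi_{o,\xi}$ is strictly increasing and preserves the strict cyclic order.

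Fix a target path and write $h=h(o(t))$. All the functions below are Lipschitz on $[0,T]$, and derivatives are taken almost everywhere. We have $|\dot\beta_j|\le(K+1)/h$. For fixed $\xi$, the angle $\Phi_{o,\xi}(\beta_j(o))$ therefore changes at rate at most
\[
\frac{23}{20}\cdot\frac{K+1}{h}+\frac1{20}\cdot\frac2h\le\frac{2K}{h},
\]
and so does $F_o(\xi)$. By~\eqref{eq:mono},
\[
|\xi(o)-\xi(o')|\le\tfrac2\kappa\,|F_o(\xi(o'))-F_{o'}(\xi(o'))| .
\]
Thus $|\dot\xi|\le4K/(\kappa h)$ and $|\dot\theta_j|\le6K/(\kappa h)$.

On the set of times when $w(o,\beta_j)=0$, we have $p_j=q_j$. Their velocities agree almost everywhere on this set, so $|\dot p_j|\le K$ there.

At all other times, $g:=g(o,\theta_j)\ge1/5-\delta/2\ge1/10$. The velocity $\dot p_j$ is parallel to a supporting line $\ell$ at $p_j$, and
\[
\cos(\theta_j-\nu_\ell)=\operatorname{dist}(o,\ell)/d_j\ge g .
\]
Differentiate $p_j=o+d_je^{i\theta_j}$ and take the component perpendicular to the ray. This gives $g|\dot p_j|\le1+d_j|\dot\theta_j|$. Since $d_j=h/g$, we get
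\[
|\dot p_j|\le10+600K/\kappa=O(1/\delta).\qedhere
\]
\end{proof}

\section{Teams of at Most Four Robots}\label{sec:small}
We now show that Theorem~\ref{thm:five} fails for every smaller team. Doubling each robot turns a tracking strategy for $N=2$ into one for $N=4$ with the same speed. For lower bounds it is thus enough to consider $N\in\{3,4\}$.

\subsection{Stiff Pairs}
Three unit vectors with zero sum are equally spaced, and four form two opposite pairs. Hence, in an optimal configuration with $N=3$, the lines of sight meet at angles of $\pi/3$. With $N=4$, every robot has a \emph{partner}, that is, a robot whose line of sight is perpendicular to its own. A robot may have several partners and may change them over time.

Let $s_j$ be the largest sine of the angle between the ray $op_j$ and a supporting line at $p_j$. It is small when the ray grazes the boundary. Define
\[
m_{jk}=\frac{s_jd_k+s_kd_j}{d_j+d_k}.
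\]
This quantity is symmetric in $j,k$ and satisfies
\begin{equation}\label{eq:m}
m_{jk}\le\max\{s_j,s_k\},\qquad m_{jk}\le s_k+d_k/d_j .
\end{equation}
We call the pair $j,k$ \emph{stiff} if $m_{jk}<1/(3v)$.

\begin{lemma}\label{lem:stiff}
Consider a reachable state of a tracking strategy of speed $v$. If $N=3$, no pair is stiff. If $N=4$, every robot has a partner with which it is not stiff.
\end{lemma}
\begin{proof}
Suppose not. For $N=3$, let $j,k$ be a stiff pair and put $S=\{k\}$. For $N=4$, let $j$ be stiff with all its partners, and let $S$ be the set of these partners. For $k\in S$ put
\[
z_k=ie^{i\theta_k}/d_k-ie^{i\theta_j}/d_j .
\]
The two bearings differ by at least $\pi/3$, so $|z_k|\ge(1/d_j+1/d_k)/2$. A bearing determines a position, so the $z_k$ take at most two values. Choose a unit vector $e$ with $|\langle e,z_k\rangle|\ge|z_k|/\sqrt2$ for all $k\in S$.

Let the target move with velocity $e$ for a short time $t$. Any robot $l$ moves at most $(s_l+o(1))vt$ perpendicular to its original ray. So $\theta_k-\theta_j$ changes in absolute value by at least
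\[
t\Big(\frac1{d_j}+\frac1{d_k}\Big)\Big(\frac1{2\sqrt2}-vm_{jk}\Big)-o(t),
\]
which is positive for small $t$. The change is also $O(t)$. For $N=3$, the difference is then no longer a multiple of $\pi/3$. For $N=4$, robot $j$ has lost all its partners, and by continuity it has gained none. In both cases~\eqref{eq:opt} fails.
\end{proof}

This already rules out feedback laws in the most regular environments.

\begin{corollary}\label{cor:disk}
For $N\in\{2,3,4\}$, every tracking feedback law in a regular $n$-gon has speed $\Omega(n)$ as $n\to\infty$. In a disk, no feedback law of finite speed tracks.
\end{corollary}
\begin{proof}
Let the inscribed circle be the unit circle. Take $\gamma=2\pi/n$ for the polygon, and any small $\gamma$ for the disk. Consider the targets $o=(1-\gamma^2)e^{i\nu}$. The bearing $\theta_1$ is continuous on the simply connected set $\inte\Q$, so its winding number along this circle is zero. Hence $\theta_1-\nu$ takes every value modulo $2\pi$.

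Choose $o$ with $\theta_1-\nu=\pi$ if $N=4$, and with $\theta_1-\nu=7\pi/6$ if $N=3$. Then $d_1\ge1$. Every partner $k$ of robot~1 (for $N=4$), or some robot $k$ (for $N=3$), lies on the line through $o$ perpendicular to $e^{i\nu}$. There $d_k=O(\gamma)$ and $s_k=O(\gamma)$. By~\eqref{eq:m} and Lemma~\ref{lem:stiff}, $v=\Omega(1/\gamma)$.
\end{proof}

\subsection{A Difficult Environment}
The winding argument does not apply to strategies with memory. For these we use a long, slightly tapered polygon with rounded corners.

Let $\gamma$ be small and $v=c_0/\gamma\ge1$. All constants in $O(\cdot)$ below are absolute, and only finitely many occur. We can therefore fix an absolute $c_0>0$ so that each bound $m_{jk}=O(\gamma)$ derived below makes the pair stiff. Set
\[
D=10v/\gamma,\quad\lambda=4vD,\quad\phi=\lambda^{-2},\quad r=\phi^2 .
\]

Draw two tangents to the circle of radius $1$ centered at $-\lambda$, meeting at angle $2\phi$ at a point $A$ on the negative real axis. Together with the imaginary axis they bound a triangle. Round each of its corners by a polygonal arc circumscribed about a circle tangent to the two adjacent sides. Use the given unit circle for the corner $A$ and circles of radius $r$ for the other two. Space the tangency points evenly, so that all exterior angles lie in $[\gamma/2,\gamma]$.

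The resulting polygon $\Q$ is symmetric about the real axis, has height less than $3$, and has at most $4\pi/\gamma$ sides. In counterclockwise order, its boundary consists of the \emph{left arc, bottom side, lower arc, right side, upper arc} and \emph{top side}. The left arc lies in $\Re z\le-\lambda$. The outward normals of the bottom and right sides have angles $-\pi/2-\phi$ and $0$.

Choose $h_0>0$ sufficiently small in terms of $\Q$. The target will stay in the convex polygon $\{h(o)\ge h_0\}$, apart from the short moves in Lemma~\ref{lem:stiff}. Call the boundary of this polygon $\Gamma$. On $\Gamma$, let $\nu(o)$ be the angle of the outward normal, made continuous by monotone interpolation within distance $h_0$ of each vertex, symmetrically about the real axis.

Let $o^*$ be the lower end of the right side of $\Gamma$. Let $\Gamma_-$ be the counterclockwise part of $\Gamma$ from its left intersection with the real axis to $o^*$. Along $\Gamma_-$, the real part of $o$ is nondecreasing, and $\nu$ increases from $-\pi$ to a value in $[-\gamma,0]$.

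It is convenient to measure bearings from the direction pointing away from $A$. Put
\begin{gather*}
\omega=\arg(o-A)\in[-\phi,\phi],\\
\psi_j=\theta_j-\omega\in(-\pi,\pi],\qquad U=\max_j\psi_j .
\end{gather*}
A state is \emph{rear} if some $\psi_j=\pi$. That robot is then on the left arc. A robot with $\psi_j=0$ has $\Re p_j\ge-O(r)$. The $\psi_j$ and $U$ vary continuously until a rear state occurs.

We record three geometric facts. In the last two, $o$ lies on the part of $\Gamma_-$ along the lower arc, where $-\phi\le\omega\le-0.9\phi$.

\emph{(F1) If $o\in\Gamma$, $\theta_k=\nu\pm(\pi/2-2\gamma)$, and $\theta_j$ is within $\pi/4$ of $\nu+\pi$, then $j,k$ is stiff.}

Ray $k$ heads toward a nearest side at an angle in $[\gamma,3\gamma]$. It ends on that side or an adjacent one, so $d_k=O(h_0/\gamma)$ and $s_k=O(\gamma)$. Ray $j$ cannot end on these sides, so $d_j$ is bounded below independently of $h_0$. Now apply~\eqref{eq:m}.

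\emph{(F2) If $\pi/2<\psi_j<\pi$, then either $d_j\ge1$, or $p_j$ is on the right side and $s_j=O(\gamma)$.}

The ray lies above the line $Ao$, so it misses the bottom side. It makes an obtuse angle with the outward normals of the lower arc, so it does not end there. If it ends on the right side, then $\pi/2-\phi<\theta_j<\pi/2$. The rest of the boundary is at distance at least $1$.

\emph{(F3) If $-\pi+\omega<\theta_k<-\pi/2$ and $\theta_k=\nu-\pi/2+O(\gamma)$, then either $p_k$ is on the left arc or $s_k=O(\gamma)$.}

The ray points left and lies below the line $Ao$. It therefore ends on the left arc, the bottom side or the lower arc. Let $c$ be the center of the circle defining the lower arc, and put $\mu=\theta_k+\pi/2$ and $H(z)=\langle z-c,e^{i\mu}\rangle$. On the ray, $H=H(o)\ge r(1-O(\gamma^2))$.

The vertices of the lower arc are within $r(1+\gamma^2)$ of $c$. So any such vertex with $H\ge H(o)$ has polar angle $\mu+O(\gamma)$ about $c$. A side of the lower arc met by the ray has such an endpoint. The same holds for the bottom side, because $H$ increases toward its right endpoint. The side met thus has normal angle $\mu+O(\gamma)$, which proves (F3).

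\subsection{The Target's Plan}
Suppose that a tracking strategy of speed $v$ exists in $\Q$, with $N\in\{3,4\}$. The target will force a sequence of rear states farther and farther to the right. We will then show that a rear state near the right end is impossible. The main tool is a bearing that $U$ cannot cross:
\[
b(o)=\nu(o)+\pi-2\gamma-\omega(o),\qquad o\in\Gamma_- .
\]

\begin{lemma}\label{lem:barrier}
Every reachable state has the following properties.
\begin{enumerate}
\item[(a)] If $o\in\Gamma_-$ and the state is not rear, then $U\ne b(o)$.
\item[(b)] If $o=o^*$, no robot has both $d_j\ge1$ and $\theta_j\in[\pi-3\gamma,\pi-\phi/3]$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Case $N=3$.} We prove a statement that implies both parts: for $o\in\Gamma$, no robot has bearing within $\pi/12$ of $\nu+\pi$. Suppose that robot $j$ does, and follow $y=\theta_j-\nu-\pi$ continuously as the target moves along $\Gamma$.

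The differences of bearings are constant in time. One robot $k$ has $\theta_k-\theta_j\equiv\pi/3\pmod\pi$. So there is a fixed sign $\epsilon$ such that $y=\pi/6+u$ implies $\theta_k=\nu+\epsilon\pi/2+u$. By (F1) and Lemma~\ref{lem:stiff}, $y$ never equals $\pi/6-2\epsilon\gamma$. The third robot likewise excludes one of the values $-\pi/6\pm2\gamma$. Hence $|y|<\pi/4$ throughout.

Bring the target along $\Gamma$ to the point beside the bottom side with $\Re o=-1$. There $d_j\le5$. Continue counterclockwise to the mirror image of this point, which takes time at most $5$. The angle $\nu$ increases from $-\pi/2-\phi$ to $\pi/2+\phi$, so $\psi_j$ passes through $\pi$. Robot $j$ must thus reach the left arc. This is impossible because $\lambda-6>5v$.

\emph{Case $N=4$, part (a).} Suppose that $\psi_j=U=b(o)$. By maximality of $\psi_j$, a partner $k$ has either $\psi_k=U-\pi/2$, or $U>\pi/2$ and $\psi_k=U-3\pi/2$. A partner of the first kind is stiff with $j$ by (F1).

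Consider a partner of the second kind, and put $\tau=U-\pi/2>0$. Since $b(o)>\pi/2$, the target is beside the lower arc, and (F2) and (F3) apply.

If $\tau\ge\phi/2$, ray $k$ meets the line of the bottom side within distance $O(r/\phi)=O(\phi)$. Thus $d_k=O(\phi)$, and $s_k=O(\gamma)$ by (F3). Either alternative in (F2) now makes the pair stiff by~\eqref{eq:m}.

If $\tau<\phi/2$, then $\theta_j\le\pi/2-0.4\phi$. Ray $j$ reaches the imaginary axis within distance $O(r/\phi)$. Thus $d_j<1$, and $s_j=O(\gamma)$ by (F2). By (F3), either $s_k=O(\gamma)$ or $d_k\ge\lambda/2$. Again the pair is stiff.

All partners of $j$ are therefore stiff with it, contrary to Lemma~\ref{lem:stiff}.

\emph{Case $N=4$, part (b).} Suppose that robot $j$ has both properties. A partner with bearing $\theta_j-\pi/2$ has $d_k=O(h_0/\phi)$ and $s_k=O(\gamma)$, since $o^*$ is at distance $h_0$ from the right side. A partner with bearing $\theta_j-3\pi/2$ has $d_k=O(r)$, and $s_k=O(\gamma)$ by (F3). As $d_j\ge1$, both are stiff with $j$, contrary to Lemma~\ref{lem:stiff}.
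\end{proof}

\begin{lemma}\label{lem:sweep}
Consider a reachable state with $h(o)\ge h_0$ in which either
\begin{enumerate}
\item[(a)] $o\in\Gamma_-$ and $U>b(o)$, or
\item[(b)] $\Re o\le-D$ and $U\ge3\pi/4$.
\end{enumerate}
Then the target can reach a rear state without decreasing $\Re o$ and while keeping $h(o)\ge h_0$.
\end{lemma}
\begin{proof}
(a) Move along $\Gamma_-$ to $o^*$. If no rear state occurs, then $U>b$ persists by Lemma~\ref{lem:barrier}(a). At $o^*$, some robot then has $\pi-3\gamma<\theta_j<\pi-0.9\phi$. It is not on the right side, so $d_j\ge1$ by (F2). This contradicts Lemma~\ref{lem:barrier}(b).

(b) Move straight down to $\Gamma_-$, which takes time at most $3$. Assume that no rear state occurs. At the endpoint $b\le\pi/2-2\gamma$, so by (a) it suffices to show that $U>\pi/2-2\gamma$ there.

We use the following observation. Suppose that a point moves in $\Q$ with speed at most $v$ and has $\psi=0$ at some time during the descent. Its real part then stays above $-3v-O(r)$, so it stays at least $D/2$ to the right of the target. Hence it has $|\psi|\le6/D+\phi<\gamma$ throughout.

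Let $N=3$. If $U$ fell to $2\pi/3$, some robot would have $\psi\equiv0\pmod\pi$, and hence $\psi=0$. The differences of bearings are constant, so $U$ would vary by less than $2\gamma$ during the descent. This is impossible, since $U$ starts at $3\pi/4$ or more.

Let $N=4$, and suppose that $U<\pi/2$ at the end. Let $t_0$ be the last time with $U=\pi/2$. From $t_0$ on, a robot attaining $U$ must have a partner with $\psi=U-\pi/2$. The boundary point with this value of $\psi$ moves continuously and always coincides with one of four $v$-Lipschitz paths. It is therefore $v$-Lipschitz itself. It has $\psi=0$ at time $t_0$, so the observation gives $U>\pi/2-\gamma$ at the end.
\end{proof}

Reflecting a tracking strategy in the real axis gives another tracking strategy. So the mirror image of Lemma~\ref{lem:sweep} also holds, and we can complete the argument.

\begin{theorem}[Necessary Condition]\label{thm:four}
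There is an absolute constant $c>0$ such that
\[
cn\le V_N(n)\le4n
\]
for $N\in\{2,3,4\}$ and all $n\ge3$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:easy} gives the upper bound, and also the lower bound for bounded $n$. For large $n$, take $\gamma=4\pi/n$ and suppose that a strategy of speed $v=c_0/\gamma$ tracks in the polygon above.

Start the target at the left end of $\Gamma_-$, where $b=-2\gamma$. After a reflection if necessary, $U\ge0$. Lemma~\ref{lem:sweep}(a) gives a rear state.

Consider any rear state with $h(o)\ge h_0$ and $\Re o\le-D-1$. Put $\varepsilon=h_0/(20(v+1))$, and move the target a distance $2\varepsilon$ toward the point $-1$. This increases $\Re o$ by at least $\varepsilon$ and changes each bearing by at most $1/10$. Some robot therefore still has $|\psi_j|\ge3\pi/4$. Lemma~\ref{lem:sweep}(b) or its mirror image gives a new rear state.

After finitely many repetitions, we reach a rear state with $\Re o>-D-1$. Let $j$ be the robot on the left arc. Now send the target straight to $o^*$, which takes time at most $D+4$. On arrival,
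\[
\Re p_j\le-\lambda+v(D+4)\le-\lambda/2 .
\]
The height of $\Q$ is less than $3$, so $\theta_j\ge\pi-3\gamma$. Also, $p_j$ is on or above the line of the bottom side. That line rises to the left with slope $\tan\phi$ and passes within $O(r)$ of $o^*$. Hence $\theta_j\le\pi-\phi/3$. This contradicts Lemma~\ref{lem:barrier}(b).
\end{proof}

\section{The Cost of Uniform Spacing}\label{sec:uniform}
Algorithm~1 departs from the uniform formation by at most $\delta$ and pays a factor $1/\delta$ in speed. We show that this is the correct order until the bound of Lemma~\ref{lem:easy} takes over.

\begin{theorem}[Speed Versus Uniformity]\label{thm:uniform}
For $N\ge5$, $n\ge5$ and $0\le\delta\le1$,
\[
V_N^\delta(n)=\Theta\big(\min\{nN,1/\delta\}\big),
\]
with absolute implied constants and with $1/0=\infty$.
\end{theorem}
\begin{proof}
The upper bound follows from Lemma~\ref{lem:easy} and Theorem~\ref{thm:five}. For the lower bound, put
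\[
m=n-4,\qquad\gamma=\frac{2\pi}{Nm},\qquad\varepsilon=3\delta+\gamma .
\]
It suffices to prove $V_N^\delta(n)\ge1/(10\varepsilon)$. By Lemma~\ref{lem:easy}, we may assume $\varepsilon\le1/10$.

Cut off one corner of a unit square by $m$ sides with normal angles $\nu_k=\nu_0+k\gamma$, $0\le k<m$. This is possible because $m\gamma<\pi/2$. Place these sides within a small distance $r$ of the corner. Suppose that a $\delta$-uniform strategy has speed $v\le1/(10\varepsilon)$. The target will move for time $O(r)$ and stay within $O(r)$ of the corner.

Let $\alpha$ be the initial orientation of the formation. Some robot starts with bearing within $\pi/5+\delta<\pi/4$ of the inward diagonal, and so at distance at least $1/2$. If $r$ is small enough, its bearing changes by at most $\gamma/2$ during the play. Consequently, each $\theta_j$ stays within $3\delta+\gamma/2$ of $\alpha+2\pi j/N$.

Modulo $2\pi$, the angles $\nu_k-2\pi j/N$ form the grid $\nu_0+\gamma\mathbb Z$. Choose $j,k$ so that $\alpha+2\pi j/N$ is within $\gamma/2$ of $\nu_k+\pi/2-3\varepsilon$. Throughout the play, ray $j$ then heads toward the line of side $k$ at an angle in $[2\varepsilon,4\varepsilon]$.

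Move the target to depth $h$ above the midpoint of side $k$, and then straight to depth $4h$. For small $h$, robot $j$ is on side $k$ at both moments. Its offset from the midpoint is at most $h\cot2\varepsilon\le0.5h/\varepsilon$ at the first moment. It is at least $4h\cot4\varepsilon\ge0.9h/\varepsilon$ at the second. The robot has covered $0.4h/\varepsilon$ in time $3h$, so $v>1/(10\varepsilon)$, a contradiction.
\end{proof}

\section{Discussion and Conclusion}\label{sec:conc}
We have found the worst-case speed, up to constant factors, at which identical range sensors on a convex boundary can remain optimally placed around a moving target. It is constant for five or more robots and linear in the number of sides for fewer. Exactly uniform spacing, the goal in~\cite{mb,zt}, costs a factor of order $nN$ more than necessary when $N,n\ge5$.

The results have several limitations. The constant in Theorem~\ref{thm:five} is large, and we report no simulations or experiments. The lower bounds concern exact optimality and targets that may come very close to the boundary. The polygon in Theorem~\ref{thm:four} is very elongated, and the target there reacts to the robots.

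We also assumed that the target's position is known. If Algorithm~1 is instead applied to a common estimate $\hat o$ with $|o-\hat o|\le\varepsilon h(\hat o)$, each $e^{2i\theta_j}$ changes by at most $2\varepsilon$. The determinant is then at least $1-4\varepsilon^2$ times its optimum, and the speed bound scales with the speed of $\hat o$. Maintaining such an estimate by self-triggered communication is a natural next problem. Others are to find the best constant for five robots and to decide whether some fixed team size suffices for convex bodies in three dimensions.

\appendix[Proof of Lemma~\ref{lem:easy}]
\emph{Lower bound.} Take an isosceles triangle with horizontal base $1$ and small height $w$. Optimality implies $\sum_j\sin^2\theta_j=N/2$. A robot at distance at least $10w$ contributes at most $1/100$ to this sum. So more than $N/3$ robots are always within $10w$ of the target.

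Let the target move horizontally at unit speed through three points spaced $1/3$ apart. Some robot is within $10w$ of it at two of these points, which gives $v\ge1-60w$. Now let $w\to0$.

\emph{Upper bound.} The $2n$ directions parallel to the sides give at most $2n$ points modulo $2\pi/N$. Some $\alpha$ is at distance at least $\pi/(2nN)$ from all of them. Place robot $j$ at the fixed bearing $\alpha+2\pi j/N$. Every ray meets every side at an angle of at least $\pi/(2nN)$, so each robot has speed at most
\[
1/\sin\big(\pi/(2nN)\big)\le nN .
\]
For two robots, use two consecutive robots of the law for $N=4$. \hfill$\square$

\begin{thebibliography}{12}
\bibitem{mb} S.~Mart\'inez and F.~Bullo, ``Optimal sensor placement and motion coordination for target tracking,'' \emph{Automatica}, vol.~42, no.~4, pp.~661--668, 2006.
\bibitem{zt} L.~Zhou and P.~Tokekar, ``Active target tracking with self-triggered communications in multi-robot teams,'' arXiv:1704.07475.
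\bibitem{bishop} A.~N. Bishop, B.~Fidan, B.~D.~O. Anderson, K.~Do\u{g}an\c{c}ay, and P.~N. Pathirana, ``Optimality analysis of sensor-target localization geometries,'' \emph{Automatica}, vol.~46, no.~3, pp.~479--492, 2010.
\bibitem{zhao} S.~Zhao, B.~M. Chen, and T.~H. Lee, ``Optimal sensor placement for target localization and tracking in 2D and 3D,'' arXiv:1210.7397.
\bibitem{franchi} A.~Franchi, P.~Stegagno, and G.~Oriolo, ``Decentralized multi-robot encirclement of a 3D target with guaranteed collision avoidance,'' \emph{Autonomous Robots}, vol.~40, 2016.
\bibitem{aranda} M.~Aranda, Y.~Mezouar, G.~L\'opez-Nicol\'as, and C.~Sag\"u\'es, ``Enclosing a moving target with an optimally rotated and scaled multiagent pattern,'' \emph{Int. J. Control}, doi:10.1080/00207179.2019.1605203.
\bibitem{abel} Z.~Abel, H.~Akitaya, E.~D. Demaine, M.~L. Demaine, A.~Hesterberg, J.~S. Ku, and J.~Lynch, ``Escaping a polygon,'' arXiv:2007.08965.
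\bibitem{blw} B.~Bollob\'as, I.~Leader, and M.~Walters, ``Lion and man---can both win?'' \emph{Israel J. Math.}, vol.~189, 2012.
\bibitem{dk} S.~Durocher and D.~Kirkpatrick, ``The Steiner centre of a set of points: Stability, eccentricity, and applications to mobile facility location,'' \emph{Int. J. Comput. Geom. Appl.}, vol.~16, 2006.
\bibitem{mvw} W.~Meulemans, K.~Verbeek, and J.~Wulms, ``Stability analysis of kinetic orientation-based shape descriptors,'' arXiv:1903.11445.
\bibitem{mcshane} E.~J. McShane, ``Extension of range of functions,'' \emph{Bull. Amer. Math. Soc.}, vol.~40, pp.~837--842, 1934.
\bibitem{km} M.~Kapovich and J.~Millson, ``On the moduli space of polygons in the Euclidean plane,'' \emph{J. Differential Geom.}, vol.~42, 1995.
\end{thebibliography}

\end{document}
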